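# Quantum Speedups for Finite-horizon Markov Decision Processes Require QRAM or Many Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for Markov decision processes (MDPs) with a generative model read a table of $S$ values in superposition. We prove that the cost of this step cannot be avoided. We consider a classical computer with unlimited time and memory that adaptively runs circuits on $q$ qubits and has no large quantum random access memory (QRAM). Let $A$ be the number of actions, $H$ the horizon and $\epsilon$ the error, with $H$ at least logarithmic in $1/\epsilon$.

1. An algorithm that finds an $\epsilon$-optimal policy with fewer than the classical $\tilde\Theta(SAH^4/\epsilon^2)$ queries needs $\tilde\Omega(S^2/q)/\mathrm{poly}(A,H,1/\epsilon)$ gates. Hence, with $q\le S/\mathrm{poly}(A,H,1/\epsilon,\log S)$ qubits, the optimal gate count is $\tilde\Theta(SAH^4/\epsilon^2)$, and the speedups in $A$, $H$ and $\epsilon$ all disappear.
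2. A batched form of quantum value iteration keeps the query speedup with $\tilde O(S^2/q)\cdot\mathrm{poly}(A,H,1/\epsilon)$ gates and no QRAM. The tradeoff is therefore tight in $S$ and $q$.

The lower bound is unconditional, holds although the whole input is available through unit-cost quantum oracles, and extends to discounted MDPs.

## 1. Introduction

The main obstacle in solving an MDP is usually the number of states $S$, which can be exponential in the number of variables of the system. With a generative model, a classical computer finds an $\epsilon$-optimal policy of a time-dependent, finite-horizon MDP from $\tilde O(SAH^4/\epsilon^2)$ samples (Sidford et al., 2018; Li et al., 2024).

Quantum algorithms need fewer queries. Wang et al. (2021) showed this for discounted MDPs. For a finite horizon, Luo et al. (2025) gave **QVI-3** and **QVI-4**, with $\tilde O(S\sqrt AH^3/\epsilon)$ and, for small $\epsilon$, $\tilde O(SAH^{2.5}/\epsilon)$ queries. Ambainis et al. (2025) reached these rates independently, and Doriguello (2026) improved them to $\tilde O(S\sqrt AH^{2.5}/\epsilon)$.

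All of these algorithms turn the current value function $\hat V_{h+1}\in\mathbb R^{\mathcal S}$ into a quantum oracle and call it about as often as the generative model. Query complexity treats that oracle as free. Luo et al. also count the qubits of their exact-dynamics algorithm and obtain a logarithmic number, but the count leaves out the same oracle. Without QRAM, a direct implementation costs about $S$ gates per call.

Earlier work does not say whether a different algorithm could avoid this cost. Jaques and Rattew (2023) bound the cost of *implementing* a QRAM, which does not show that a given problem *needs* one. Caroppo et al. (2026) give upper bounds for dynamic programming with limited QRAM. Quantum time-space lower bounds (Klauck et al., 2007; Hao et al., 2026; Gao et al., 2026; Beame et al., 2026) restrict the workspace and count queries. Here the classical memory is unrestricted, and polylogarithmically many qubits suffice when only queries are counted.

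This leaves the question: *can a quantum processor much smaller than the state space, attached to an arbitrarily large classical computer, speed up the solution of MDPs?* We show that in the worst case it cannot. The contributions are as follows (see Table 1).

- In Section 3 we describe **QVI-B**, which performs many Bellman updates together so that they share each pass over the value table. With $\tilde O(S)$ qubits and no QRAM, its gate count matches the query count of **QVI-3**. This is an application of the parallel lookup circuit of Beals et al. (2013).
- In Section 4 we prove the main result. Without a large QRAM, beating the classical sample complexity forces (gates) $\times$ (qubits) to be quadratic in $S$. On a small processor, classical sampling is therefore optimal in all of $S$, $A$, $H$ and $\epsilon$, up to logarithmic factors. We also treat value functions and discounted MDPs.

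To our knowledge, no earlier lower bound for MDPs distinguishes machines with QRAM from machines without it.

| Resources | Gates, upper bound | Gates, lower bound |
|---|---|---|
| $\tilde O(S)$ bits of QRAM, or $\tilde O(S)$ qubits | $\frac{S\sqrt AH^3}{\epsilon}$ [Theorem 3.3] | $\frac{S\sqrt AH^{1.5}}{\epsilon}$ (Luo et al., 2025) |
| Small QRAM, $q\le S$ qubits, fewer queries than classical | $\frac{S^2\sqrt AH^3}{q\,\epsilon}$ [Theorem 3.3] | $\frac{S^2H}{q\,\Lambda^{10}}$ [Theorem 4.1] |
| Small QRAM, $q\log q\ll S/\Lambda^{11}$ | $\frac{SAH^4}{\epsilon^2}$ (Li et al., 2024) | $\frac{SAH^4}{\epsilon^2}$ [Corollary 4.2] |

*Table 1. Cost of finding an $\epsilon$-optimal policy, up to logarithmic factors. A query counts as one gate. Here $\Lambda=\lceil AH^3/\epsilon^2\rceil$, and a small QRAM has at most $S/\Lambda^{10}$ bits.*

## 2. Preliminaries

**Notations:** We write $[n]=\{0,\dots,n-1\}$ and $\mathbb T$ for the complex unit circle. The symbol $\tilde O$ hides factors polylogarithmic in the parameters.

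**MDP Preliminaries:** An MDP has $S$ states, $A\ge2$ actions $\mathcal A=[A]$, transition probabilities $P_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$, for $h\in[H]$. The expected reward of a policy $\pi:\mathcal S\times[H]\to\mathcal A$ from time $h$ onwards is $V_h^\pi$. The optimal values satisfy $V_H^*=0$ and
$$Q_h^*(s,a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)V_{h+1}^*(s'),\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
As in Luo et al. (2025), $\pi$ is $\epsilon$-optimal if $\|V_h^*-V_h^\pi\|_\infty\le\epsilon$ for all $h$. Estimates of $V^*$ or $Q^*$ are $\epsilon$-optimal if all their entries have error at most $\epsilon$. We call a triple $(s,a,h)$ a *row*.

**Quantum Preliminaries:** Rewards are known and can be read in superposition by one gate. Transitions are given by the oracle used in the MDP algorithms cited above.

**Definition 2.1 (Quantum generative model).** A quantum generative model is a unitary $\mathcal G$ with
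$$\mathcal G|s,a,h\rangle|0\rangle|0\rangle=|s,a,h\rangle\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s'\rangle|j_{s,a,h,s'}\rangle,$$
where the $|j_{s,a,h,s'}\rangle$ are arbitrary unit vectors. A *query* is a use of $\mathcal G$ or $\mathcal G^\dagger$, possibly controlled.

**Definition 2.2 (Hybrid algorithm).** A *processor* has $q$ qubits, a QRAM holding $K$ classical bits, and a set of at most $2^\ell$ gates, where $\ell\ge1$ and a gate includes its location. Each gate is either a query or an arbitrary quantum instrument on the $q$ qubits with finitely many outcomes. These instruments may depend on the QRAM contents, but not on $\mathcal G$.

A *host* repeatedly writes the QRAM and chooses a circuit, that is, a sequence of gates. The processor runs the circuit from $|0\rangle$ and returns all measurement outcomes. The choices of the host and its final output are arbitrary randomized functions of what it has seen. Over all circuits, and for every sequence of outcomes, it uses at most $G$ gates, of which at most $T$ are queries.

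An algorithm *computes* an object if it does so with probability at least $0.9$, for every MDP of the given size and every generative model of that MDP.

Clifford+$T$ gates, measurements, resets and QRAM reads give $\ell=O(\log q)$. Random access to the $q$ qubits may also be a single gate. Circuits may be arbitrarily deep, and may use feed-forward whose logic runs on the processor. The host's computation and its writes to the QRAM are free. The host does not act in the middle of a circuit.

## 3. Speedup without QRAM

At a fixed time $h$, the Bellman updates of all states read the same table $\hat V_{h+1}$. If $\kappa$ of them run in lockstep, one pass over the table serves all $\kappa$ lookups.

**Lemma 3.1 (Batched lookup).** *Let $1\le\kappa\le S$, and let $f$ be a classically known table of $S$ words of polylogarithmic length. The map $\bigotimes_{i\in[\kappa]}|s_i\rangle|y_i\rangle\mapsto\bigotimes_{i\in[\kappa]}|s_i\rangle|y_i\oplus f(s_i)\rangle$ has a circuit with $\tilde O(\kappa)$ qubits and $\tilde O(S)$ gates.*

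Algorithm 1 nests mean estimation inside a search over actions, as **QVI-3** does. It uses bisection so that all states follow the same schedule. The subroutine $\textbf{Test}(s,h,\tau)$ prepares a uniform superposition over $a$ together with an $\eta$-accurate estimate $X$ of
$$\hat Q_{h,s}(a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)\hat V_{h+1}(s').$$
It then amplifies the event $X\ge\tau$ and measures $(a,X)$.

> **Algorithm 1: QVI-B$(\mathcal M,\epsilon,\delta,\kappa)$**
>
> 1. **Initialize:** $\eta\gets\epsilon/(3H)$, $\hat V_H\gets\mathbf 0$, $\hat\pi$ arbitrary.
> 2. **for** $h=H-1,\dots,0$, and for each of $\lceil S/\kappa\rceil$ batches of at most $\kappa$ states:
>    1. For each $s$ in the batch, set $\tau_s^-\gets0$ and $\tau_s^+\gets H$.
>    2. Repeat $\lceil\log_2(H/\eta)\rceil$ times. Set $\tau_s\gets(\tau_s^-+\tau_s^+)/2$. Run $\textbf{Test}(s,h,\tau_s)$ for the whole batch in one circuit, using Lemma 3.1, and obtain $(a_s,X_s)$. If $X_s\ge\tau_s$, set $\tau_s^-\gets\tau_s$ and $\hat\pi(s,h)\gets a_s$. Otherwise set $\tau_s^+\gets\tau_s$.
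>    3. Set $\hat V_h(s)\gets\max\{\tau_s^--\eta,0\}$.
> 3. **Return:** $\hat\pi$, $\{\hat V_h\}$.

**Theorem 3.2 (Correctness of QVI-B).** *For $\epsilon\in(0,H]$, with probability at least $1-\delta$, we have $V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}$ for all $h$.*

**Theorem 3.3 (Complexity of QVI-B).** *Without QRAM, QVI-B uses*
$$q=\tilde O(\kappa),\qquad T=\tilde O\Big(\frac{S\sqrt AH^3}{\epsilon}\Big),\qquad G=\tilde O\Big(\frac{S^2\sqrt AH^3}{\kappa\,\epsilon}\Big).$$
*With $\tilde O(S)$ bits of QRAM and $\kappa=1$, it uses $G=\tilde O(S\sqrt AH^3/\epsilon)$.*

The proofs are in Appendix A.

## 4. Lower Bounds

### 4.1 Technical Overview

**Encrypted transitions.** The hard MDP contains $n=\Theta(SH)$ decisions, each hiding one bit in a slightly biased action. Every transition from a decision has a label: win, lose or continue. The next state shows this label only in encrypted form, under a key of length $S/\mathrm{poly}(A,H,1/\epsilon)$. The key is part of the value function. Each of its symbols can also be found through $\mathcal G$, but only by a long search. The host may learn the whole key and decrypt measured samples. The processor cannot cheaply decrypt in superposition.

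**Few queries force growth.** The oracle has a part $|\phi\rangle$ that creates a sample and a part $\langle\phi|$ that erases one. We let the two parts vary independently over the complex numbers. The oracle is then not unitary, and the total weight $Z$ of all outcomes need not be $1$. An algorithm that only creates and measures samples is unaffected by the erasing part. We show that an algorithm with fewer queries than the classical bound has $Z=e^{\Omega(n)}$ for a suitable mismatch (Lemma B.2). The proof uses the subharmonicity of the logarithm of the success weight.

**Small circuits cannot grow.** A fixed circuit with few queries has little growth on average over the key (Lemma B.3). Here we use a purified oracle in the style of Zhandry (2019), with exponential weights as in the multiplicative adversary method (Špalek, 2008). High moments extend the bound to all short circuits at once, including those chosen with knowledge of the key. This way of handling advice comes from non-uniform security (Chung et al., 2020; Guo et al., 2021).

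A long circuit is cut into short segments at the price of a factor $2^q$ per cut, following Aaronson (2005) and Klauck et al. (2007). So $\Omega(n/q)$ cuts are needed, and each follows a segment of $S/(\ell\cdot\mathrm{poly}(A,H,1/\epsilon))$ gates.

### 4.2 Lower Bounds for Finite-horizon MDPs

Let $c_0=10^{-12}$ and
$$\Lambda=\lceil AH^3/\epsilon^2\rceil,\qquad d=\lceil4\log_A\Lambda\rceil,\qquad D=d+2=O(\log\Lambda).$$
We assume
$$0<\epsilon\le10^{-5}H,\qquad H\ge8D,\qquad S\ge\ell\Lambda^{10},\qquad K\le S/\Lambda^{10}.\tag{1}$$
The constants and the powers of $\Lambda$ have not been optimized.

**Theorem 4.1 (Gate-qubit tradeoff).** *Assume (1). Suppose that a hybrid algorithm computes either*

- *an $\epsilon$-optimal policy with $T\le c_0\,SAH^4/(D\epsilon^2)$ queries, or*
- *$\epsilon$-optimal V-value or Q-value functions with $T\le c_0\,SAH^3/\epsilon^2$ queries.*

*Then one of its circuits has more than $S/(\ell\Lambda^{10})$ gates, and*
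$$G\,q\,\ell\ \ge\ \frac{S^2H}{\Lambda^{10}}.$$
*This holds even for a single fixed reward function with values in $\{0,\frac12,1\}$.*

**Corollary 4.2 (No speedup on a small processor).** *Assume (1) and $q\ell\le S/\Lambda^{11}$. Every hybrid algorithm that computes an $\epsilon$-optimal policy has $G\ge c_0\,SAH^4/(D\epsilon^2)$.*

**Proof.** If $T$ exceeds this bound, so does $G\ge T$. Otherwise Theorem 4.1 gives $G\ge SH\Lambda\ge SAH^4/\epsilon^2$. ∎

Measuring the output of $\mathcal G$ gives a classical sample. The algorithm of Li et al. (2024) therefore matches Corollary 4.2 up to logarithmic factors, using only the qubits on which $\mathcal G$ acts.

### 4.3 Lower Bound for Discounted MDPs

For a time-independent MDP with discount factor $\gamma$, let $\Gamma=1/(1-\gamma)$. The classical sample complexity is $\tilde\Theta(SA\Gamma^3/\epsilon^2)$ (Li et al., 2024).

**Theorem 4.3.** *Define $\Lambda$ and $D$, and assume (1), with $\Gamma$ in place of $H$. A hybrid algorithm that computes an $\epsilon$-optimal stationary policy with $T\le c_0\,SA\Gamma^3/(D\epsilon^2)$ queries has $Gq\ell\ge S^2/\Lambda^{10}$.*

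Theorems 4.1 and 4.3 are proved in Appendix B.

## 5. Conclusion

When the state space is large, a quantum speedup for MDPs with a generative model needs coherently accessible memory of size $S/\mathrm{poly}(A,H,1/\epsilon,\log S)$, either as QRAM or as qubits. Size $\tilde O(S)$ of either kind suffices. Since the input is given by unit-cost oracles, the requirement comes from the intermediate results of dynamic programming and not from loading data.

Three questions remain open. The first is the correct power of $\Lambda$. The second is whether the bound survives when the host can answer classical lookups in the middle of a circuit. The third is whether it survives when the algorithm can set the random seed of a classical simulator, which is stronger access than Definition 2.1. The algorithms cited in Section 1 use neither ability.

## Appendix A. Speedup without QRAM

### A.1 Proof of Lemma 3.1

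Theorem 5 of Beals et al. (2013) performs $\kappa$ simultaneous lookups into $\kappa$ words held in qubits, with width $\tilde O(\kappa)$ and polylogarithmic depth. Split $f$ into $\lceil S/\kappa\rceil$ pages of $\kappa$ words. For each page:

1. Load the page with NOT gates.
2. Look up the offset of every $s_i$ into a scratch register.
3. Add that register to $y_i$ if $s_i$ lies on this page.
4. Undo steps 2 and 1.

Each page costs $\tilde O(\kappa)$ gates. ∎

### A.2 Correctness of QVI-B (Proof of Theorem 3.2)

We use two standard subroutines. Each needs polylogarithmically many extra qubits, and polylogarithmically many extra gates per call.

- (Montanaro, 2015.) For $f:\mathcal S\to[0,H]$ and $\eta\le H$, a unitary circuit with $O((H/\eta)\log(1/\delta'))$ queries and lookups of $f$ estimates $\sum_{s'}P_h(s'|s,a)f(s')$ within $\eta$, except with probability $\delta'$.
- (Yoder et al., 2014.) Suppose that a unitary $\mathcal E$ produces a marked outcome with probability at least $1/(2A)$. Then $O(\sqrt A\log(1/\delta'))$ uses of $\mathcal E$ and $\mathcal E^\dagger$, on a schedule depending only on $A$ and $\delta'$, produce one with probability at least $1-\delta'$.

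Let $\mathcal E$ prepare the pair $(a,X)$ in **Test**. Call a pair *accurate* if $|X-\hat Q_{h,s}(a)|\le\eta$. The unitary $\mathcal E$ is within $O(\sqrt{\delta'})$ in operator norm of a unitary that prepares only accurate pairs. Amplification only rescales the marked and unmarked parts of the prepared state. So **Test** returns an inaccurate pair with probability $O(A\delta'\log^2(1/\delta'))$. If $\tau\le\max_a\hat Q_{h,s}(a)-\eta$, it returns $X\ge\tau$ except with probability $\delta'$.

Choose $\delta'$ inverse polynomial, so that no test fails in either way, except with probability $\delta$. The bisection then maintains
$$\hat Q_{h,s}(\hat\pi(s,h))\ge\tau_s^--\eta,\qquad\max_a\hat Q_{h,s}(a)\le\tau_s^++\eta.$$
It ends with $\tau_s^+-\tau_s^-\le\eta$, so
$$\max_a\hat Q_{h,s}(a)-\epsilon/H\le\hat V_h(s)\le\hat Q_{h,s}(\hat\pi(s,h)).$$
Backward induction gives $V_h^*-(H-h)\epsilon/H\le\hat V_h\le V_h^{\hat\pi}$. ∎

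### A.3 Complexity of QVI-B (Proof of Theorem 3.3)

There are $\tilde O(HS/\kappa)$ circuits, each with $\tilde O(\sqrt AH^2/\epsilon)$ stages. A stage consists of $O(\kappa)$ queries, $\tilde O(\kappa)$ other gates and $O(1)$ batched lookups. A batched lookup costs $\tilde O(S)$ gates by Lemma 3.1. With QRAM and $\kappa=1$, it costs $\tilde O(1)$ gates. ∎

## Appendix B. Lower Bounds

Assumption (1) implies $\Lambda\ge10^{10}$. Define
$$M=\Big\lfloor\frac{S}{16\Lambda^4}\Big\rfloor,\qquad t_*=\Big\lfloor\frac{M}{2\Lambda^4}\Big\rfloor\ge\frac{S}{35\Lambda^8},\qquad g_*=\Big\lfloor\frac{t_*}{4\ell\Lambda}\Big\rfloor\ge\frac{S}{150\,\ell\Lambda^9}.\tag{2}$$
Let $m=\lfloor H/(2D)\rfloor-1$. Then $m\ge H/(4D)$ and $(m+1)D\le H/2$. Set
$$(p,\theta)=\Big(\frac1{4m},\ \frac{6400\,\epsilon}{H\sqrt m}\Big)\ \text{ for policies},\qquad(p,\theta)=\Big(1,\ \frac{64\,\epsilon}{H}\Big)\ \text{ for values}.$$
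In both cases $\theta\le1/10$ and $\Lambda\ge21A/\theta^2$. For policies, $m\theta^2\le1/32$.

### B.1 Hard Instances

**States and rewards.** There are $S_0=\lfloor S/2\rfloor$ *decision states* and three *exits* $o_0,o_1,o_2$. For each *site* $x\in[M]$ and each $e\in\mathbb Z_3$ there is a tree with states $(x,e,w)$, where $w$ is a word over $\mathcal A$ of length less than $d$. We write $(x,e)$ for its root. The trees contain at most $3M\cdot2A^{d-1}\le3S/8$ states. All remaining states are absorbing.

The reward is $1$ at $o_1$, $0$ at $o_2$, and $\frac12$ everywhere else. The exits $o_1$ and $o_2$ are absorbing. From $o_0$ the agent moves to a uniformly random decision state.

**Trees.** Site $x$ has a *key* $k_x\in\mathbb Z_3$ and a *password* $w_x\in\mathcal A^d$. Action $a$ takes $(x,e,w)$ to $(x,e,wa)$ if $wa$ has length less than $d$. If $wa$ has length $d$, it leads to $o_{e-k_x}$ when $wa=w_x$, and to $o_2$ otherwise. We call $e-k_x$ the *label* of the tree.

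**Decisions.** A *decision* is a pair $j=(s,h)$, where $s$ is a decision state and $h<mD$. There are $n=S_0mD\ge SH/9$ decisions. At times $h\ge mD$ the decision states are absorbing.

Each decision row $i=(j,a)$ has a unit vector $\alpha_i\in\mathbb C^{\mathbb Z_3}$. It moves to the root $(x,e)$ with probability $|\alpha_i(e-k_x)|^2/M$. Thus it draws the label $c$ with probability $|\alpha_i(c)|^2$. Define
$$u=\big(\sqrt{1-p},\sqrt{p/2},\sqrt{p/2}\big),\qquad v=\tfrac1{\sqrt2}(0,1,-1),\qquad\alpha[\zeta]=\cos\theta\,u+\zeta\sin\theta\,v.$$
The vectors $u$ and $v$ are orthonormal. The instance hides a string $b\in\{0,1\}^n$ as follows.

- The row $(j,0)$ is *safe*. Its vector is $\alpha[\zeta_0]$, for a fixed $\zeta_0\in\mathbb T$ with $\operatorname{Re}\zeta_0=\frac14$.
- If $b_j=1$, one row $(j,a_j)$ with $a_j\ne0$ is *marked*. Its vector is $\alpha[\zeta_j]$, where $\zeta_j\in\mathbb T$ and $\operatorname{Re}\zeta_j\ge\frac12$.
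- Every other decision row is *null*. Its vector is $u$.

**The oracle.** We use one auxiliary qubit. Write $|\bot\rangle=|0\rangle|0\rangle$, and abbreviate $|s'\rangle|1\rangle$ to $|s'\rangle$. The oracle is block diagonal in the row. Each block is the reflection
$$I-(|\bot\rangle-|\phi\rangle)(\langle\bot|-\langle\phi|),$$
which exchanges $|\bot\rangle$ and $|\phi\rangle$. This form of state preparation appears in Ambainis et al. (2014).

For a row that is not a decision row, $|\phi\rangle=\sum_{s'}\sqrt{P_h(s'|s,a)}|s'\rangle$. For a decision row $i$ we include phases $\omega_{i,x,e}\in\mathbb T$:
$$|\phi_i\rangle=\frac1{\sqrt M}\sum_{x,e}\omega_{i,x,e}\,\alpha_i(e-k_x)\,|x,e\rangle.\tag{3}$$
This oracle satisfies Definition 2.1. Since $\mathcal G^\dagger=\mathcal G$, we regard every query as a possibly controlled use of $\mathcal G$.

Let $W=(k,w,\omega)$ collect all keys, passwords and phases. They are drawn independently and uniformly.

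### B.2 A Solution Reveals the Hidden String

**Lemma B.1.** *From an $\epsilon$-optimal policy one can compute a string $y$ within Hamming distance $n/50$ of $b$. With the parameters for values, $\epsilon$-optimal V-value or Q-value functions determine $b$.*

**Proof.** Let $\Delta=\sqrt p\sin2\theta\ge\sqrt p\,\theta$. The *drift* $\mu_i=|\alpha_i(1)|^2-|\alpha_i(2)|^2$ is $0$ for a null row and $\Delta\operatorname{Re}\zeta$ for a row with vector $\alpha[\zeta]$. The probability of label $0$ is $1-p$ for a null row, and $(1-p)\cos^2\theta$ for a safe or marked row.

The exit $o_2$ has value $0$, so following the password is optimal in every tree. Let $U_h$ be the average of $V_h^*-(H-h)/2$ over the decision states. For a decision row $i=((s,h),a)$,
$$Q_h^*(s,a)-\frac{H-h}2=\frac{H_h}2\,\mu_i+|\alpha_i(0)|^2\,U_{h+D},\qquad H_h=H-h-d-1\in[H/2,H].\tag{4}$$
Since $U_h=0$ for $h\ge mD$, induction gives $0\le U_h\le m\Delta H/2$.

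*Values.* Here $p=1$, so $\alpha_i(0)=0$. By (4), $V_h^*(s)-(H-h)/2$ equals $H_h\Delta/8$ if $b_j=0$, and is at least $H_h\Delta/4$ if $b_j=1$. These differ by at least $H\theta/16=4\epsilon$, so V-value estimates determine $b$. Maximizing Q-value estimates over $a$ gives V-value estimates.

*Policies.* By (4), a marked action beats the safe action by at least $\Delta H/16$. The safe action beats a null action by at least
$$\Delta H/16-\theta^2m\Delta H/2\ge\Delta H/32.$$
Put $y_j=0$ if $\pi(s,h)=0$, and $y_j=1$ otherwise. Whenever $y_j\ne b_j$, the *gap* $V_h^*(s)-Q_h^*(s,\pi(s,h))$ is at least $\Delta H/32$.

Start $\pi$ at a uniform decision state at a time $h_0\in[D]$. By telescoping, the expected sum of gaps along the trajectory is the average of $V_{h_0}^*-V_{h_0}^\pi$, which is at most $\epsilon$. The trajectory meets decisions at all the times $h_0,h_0+D,\dots,h_0+(m-1)D$ unless one of two events occurs.

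- It draws a nonzero label. This has probability at most $m(p+\theta^2)\le\frac14+\frac1{32}$.
- It leaves the password in a tree with label $0$. This incurs a gap of at least $H/4$, so it has probability at most $4\epsilon/H$.

Each of these $m$ times is therefore reached at a decision state with probability at least $\frac12$, and conditionally on this the state is uniform. Summing over $h_0$ gives
$$D\epsilon\ \ge\ \frac12\cdot\frac{|\{j:y_j\ne b_j\}|}{S_0}\cdot\frac{\Delta H}{32}.$$
Since $\Delta\ge3200\epsilon/(Hm)$, there are at most $S_0mD/50=n/50$ errors. ∎

From now on the algorithm outputs $y$.

### B.3 Few Queries Force Growth

Give each decision row a pair of arbitrary vectors $\alpha_i,\beta_i\in\mathbb C^{\mathbb Z_3}$, and write $\mathbf p=(\alpha_i,\beta_i)_i$. Define $\mathcal G(\mathbf p,W)$ by replacing the block of row $i$ with
$$I-(|\bot\rangle-|\phi_i\rangle)(\langle\bot|-\langle\tilde\phi_i|),\qquad\langle\tilde\phi_i|=\frac1{\sqrt M}\sum_{x,e}\overline{\omega_{i,x,e}}\,\beta_i(e-k_x)\,\langle x,e|,$$
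where $|\phi_i\rangle$ is given by (3). The oracles of Section B.1 are the case $\beta_i=\overline{\alpha_i}$. Call $\mathbf p$ *admissible* if, for all $i$,
$$\|\alpha_i\|=1,\qquad\overline{\beta_i}=\alpha_i+\nu_i,\qquad\nu_i\perp\alpha_i,\qquad\|\nu_i\|\le1.$$
For admissible $\mathbf p$ we have $\|\mathcal G(\mathbf p,W)\|\le1+\sqrt2<3$.

Run the algorithm formally with $\mathcal G(\mathbf p,W)$, without renormalizing. An outcome sequence of a circuit has as its *weight* the squared norm of the resulting vector. The weight of a complete history is the product over its circuits.

Let $Z(\mathbf p,W)$ be the total weight of all histories. Let $Z_b(\mathbf p,W)$ be the total weight of those whose output is within distance $n/50$ of $b$. Both are averaged over the randomness of the host. There are finitely many deterministic hosts within the budget, so both are finite sums of squared moduli of polynomials in $\mathbf p$. Each query multiplies weights by at most the squared norm of the oracle, so
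$$\|\mathcal G(\mathbf p,W)\|\le\rho,\ \ \rho\ge1\quad\Longrightarrow\quad Z(\mathbf p,W)\le\rho^{2T}.\tag{5}$$

**Lemma B.2.** *There is an admissible $\mathbf p$ with*
$$\mathbb E_W\ln\big(1+Z(\mathbf p,W)\big)\ \ge\ \frac n8-\frac{4\theta^2T}{A}-1.$$

**Proof.** Define
$$\Phi_b(\mathbf p)=\mathbb E_W\ln\big(Z_b(\mathbf p,W)+2^{-n}\big).$$
The logarithm of a sum of squared moduli of holomorphic functions is subharmonic. Hence $\Phi_b$ is continuous, and it is subharmonic along every holomorphic curve.

Draw $b$ uniformly. For every $j$, draw $a_j$ uniformly from the nonzero actions. If $b_j=1$, draw $\zeta_j$ uniformly from the arc $\operatorname{Re}\zeta\ge\frac12$, which is one third of $\mathbb T$. Let $\mathbf p_0$ describe the resulting instance. It does not depend on the $a_j$ with $b_j=0$. By Lemma B.1, $\Phi_b(\mathbf p_0)\ge\ln0.9$. We move $\mathbf p_0$ in three steps to a random admissible point that leaves $b$ uncertain.

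*Step 1: damping.* For a complex vector $\lambda$ indexed by decision rows, let $f(\lambda)$ be the value of $\Phi_b$ after each pair of $\mathbf p_0$ is replaced by $(e^{-\lambda_i}\alpha_i,e^{\lambda_i}\beta_i)$. The imaginary part of $\lambda_i$ is absorbed by the uniform phases $\omega_{i,x,e}$, so $f$ depends only on $\operatorname{Re}\lambda$. A subharmonic function that depends only on the real part of its argument is convex. Thus $f$ is convex on real vectors.

For real $\lambda$, the block of row $i$ is the original reflection conjugated by $|\bot\rangle\langle\bot|+e^{-\lambda_i}(I-|\bot\rangle\langle\bot|)$. Its norm is at most $e^{|\lambda_i|}$. By (5), $f(\lambda)\le\ln2+2T\|\lambda\|_\infty$.

Set $\lambda_i=-\ln\cos\theta\le\theta^2$ on the rows $(j,a_j)$ with $b_j=0$, and $\lambda_i=0$ elsewhere. Let $\bar\lambda$ be the mean of $\lambda$ over these $a_j$. Then $\|\bar\lambda\|_\infty\le\theta^2/(A-1)\le2\theta^2/A$. Using convexity twice,
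$$\mathbb Ef(\lambda)\ \ge\ f(\bar\lambda)\ \ge\ 2f(0)-f(-\bar\lambda)\ \ge\ -1-4\theta^2T/A.$$

*Step 2: the creating part.* For $b_j=0$, the row $(j,a_j)$ now has the pair $(\alpha[0],u/\cos\theta)$. Replace it by $(\alpha[\zeta_j],u/\cos\theta)$, with $\zeta_j$ uniform on $\mathbb T$. By the sub-mean inequality, applied to one row at a time, $\mathbb E\Phi_b$ does not decrease.

*Step 3: the erasing part.* For $\zeta\in\mathbb T$ and $z\in\mathbb C$, let
$$\beta[\zeta,z]=\overline{\alpha[\zeta]}+z\,\big(\sin\theta\,u-\bar\zeta\cos\theta\,v\big).$$
Then $\beta[\zeta,0]=\overline{\alpha[\zeta]}$ and $\beta[\zeta,\tan\theta]=u/\cos\theta$. So every row $(j,a_j)$ now has the pair $(\alpha[\zeta_j],\beta[\zeta_j,z])$, with $z=0$ if $b_j=1$ and $z=\tan\theta$ if $b_j=0$. Replace $z$ by a point $z_j\in\mathbb T$ drawn from the Poisson kernel at $z$. Again $\mathbb E\Phi_b$ does not decrease.

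The final point is admissible, and it is a function $\mathbf p(\xi)$ of $\xi=(a_j,\zeta_j,z_j)_j$ alone. We have shown that
$$\mathbb E\,\Phi_b(\mathbf p(\xi))\ge-1-4\theta^2T/A.\tag{6}$$

*Entropy.* The pairs $(b_j,\xi_j)$ are independent. With respect to the uniform measure, the density of $\xi_j$ given $b_j=1$ and given $b_j=0$ is, respectively,
$$\varrho_1=3\cdot\mathbf 1[\operatorname{Re}\zeta_j\ge\tfrac12],\qquad\varrho_0=\frac{1-\tan^2\theta}{|z_j-\tan\theta|^2}\le3.$$
Hence $\int\min\{\varrho_0,\varrho_1\}=\frac13$. The binary entropy of $t$, in nats, is at least $2\ln2\cdot\min\{t,1-t\}$. The conditional entropy therefore satisfies $\operatorname{Ent}(b\,|\,\xi)\ge n(\ln2)/3\ge0.23n$.

For fixed $W$, normalize the numbers $Z_{b'}(\mathbf p(\xi),W)+2^{-n}$ to a distribution on $b'\in\{0,1\}^n$. Gibbs' inequality gives
$$\mathbb E\,\Phi_b(\mathbf p(\xi))\le\mathbb E\ln\Big(1+\sum_{b'}Z_{b'}(\mathbf p(\xi),W)\Big)-\operatorname{Ent}(b\,|\,\xi).$$
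A Hamming ball of radius $n/50$ has at most $e^{0.1n}$ points, so $\sum_{b'}Z_{b'}\le e^{0.1n}Z$. Together with (6),
$$\mathbb E\ln\big(1+Z(\mathbf p(\xi),W)\big)\ge0.13n-1-4\theta^2T/A.$$
Since $\xi$ is independent of $W$, some value of $\xi$ satisfies the claim. ∎

### B.4 Growth of a Fixed Circuit

**Lemma B.3.** *Let $\mathbf p$ be admissible. Let $\psi(W)$ be obtained from a unit vector by isometries and by $t\le t_*$ possibly controlled uses of $\mathcal G(\mathbf p,W)$. If the initial vector and the isometries do not depend on $W$, then $\mathbb E_W\|\psi(W)\|^2\le e^{16t/\Lambda}$.*

**Proof.** The variables $(k_x,w_x,(\omega_{i,x,e})_{i,e})$ are independent and identically distributed over the sites $x$. Let $\mathcal K$ be the $L^2$ space of one site; we drop the index $x$ when working in $\mathcal K$. Then $\psi$ is a vector in the tensor product of the workspace with $\mathcal K^{\otimes M}$, its squared norm is $\mathbb E_W\|\psi(W)\|^2$, and the oracle acts by multiplication. We suppress identity factors, and write $Y^{(x)}$ for $Y$ acting on site $x$.

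*Weights.* Let $E$ be the projection of $\mathcal K$ onto the constant function $1$. Let $\Pi$ be the projection onto the span of $1$ and all the functions $\omega_{i,e}\,\alpha_i(e-k)$. Put
$$\mathsf L=\Pi+\Lambda(I-\Pi),\qquad\mathbf L=\mathsf L^{\otimes M}.$$
Let $\mathcal F_r$ be the sum of the eigenspaces of $\sum_x(I-E)^{(x)}$ with eigenvalue at most $r$. Since $\mathsf L$ commutes with $E$, the operators $\mathbf L^{\pm1}$ preserve $\mathcal F_r$. An operator on one site maps $\mathcal F_r$ into $\mathcal F_{r+1}$, so a query maps $\mathcal F_r$ into $\mathcal F_{r+2}$.

The operator $\mathbf L$ fixes the initial vector, commutes with the isometries, and satisfies $\mathbf L\succeq I$. It therefore suffices to prove
$$\big\|\mathbf L\,\mathcal G\,\mathbf L^{-1}\big|_{\mathcal F_{2t_*-2}}\big\|\le1+8/\Lambda.\tag{7}$$
We check (7) for each block. Blocks that do not depend on $W$, including the identity block of a controlled query, are unitary and commute with $\mathbf L$. Two kinds of block remain.

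*Last rows of a tree.* Consider a row that completes the word $w'\in\mathcal A^d$ at site $x$. Let $F$ be multiplication by $\mathbf 1[w_x=w']$. The block is a unitary $U+X$, where $U$ does not depend on $W$, and $X$ involves only site $x$ and satisfies $X=FXF$ and $\|X\|\le2$.

Functions in the range of $\Pi$ do not depend on the password. Hence $\|F\Pi\|=A^{-d/2}\le\Lambda^{-2}$, and $\|X\Pi\|,\|\Pi X\|\le2\Lambda^{-2}$. It follows that
$$\mathsf LX\mathsf L^{-1}-X=(\Lambda-1)(I-\Pi)X\Pi-(1-\Lambda^{-1})\Pi X(I-\Pi)$$
has norm at most $2/\Lambda$. This proves (7) for the block.

*Decision rows.* For an operator $Y:\mathcal K\to\mathbb C^3\otimes\mathcal K$, define $\hat Y=M^{-1/2}\sum_x|x\rangle\otimes Y^{(x)}$. For $f\in\mathcal F_{2t_*}$,
$$\frac1M\sum_x\|(I-E)^{(x)}f\|^2\le\frac{2t_*}M\|f\|^2\le\Lambda^{-4}\|f\|^2.$$
Splitting $Y=YE+Y(I-E)$ gives
$$\big\|\hat Y|_{\mathcal F_{2t_*}}\big\|\le\|Y1\|+\Lambda^{-2}\|Y\|.\tag{8}$$
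The same bound holds for $\hat Y^\dagger$ on $\mathcal F_{2t_*-1}$, because $\hat Y^\dagger$ maps that space into $\mathcal F_{2t_*}$.

Fix a decision row $i$, and write $\alpha,\beta,\nu$ for its vectors. For $\chi\in\mathbb C^{\mathbb Z_3}$ let
$$Y_\chi f=\sum_e|e\rangle\otimes\omega_{i,e}\,\chi(e-k)\,f,\qquad\text{so that }\ \|Y_\chi f\|=\|\chi\|\,\|f\|.$$
Multiplication by $|\phi_i\rangle$ is $\hat Y_\alpha$, and multiplication by $\langle\tilde\phi_i|$ is $\hat Y_{\alpha+\nu}^\dagger$. Their conjugates by $\mathbf L$ are $\hat Y_\alpha+\hat X_1$ and $\hat Y_\alpha^\dagger+\hat X_2^\dagger$, where
$$X_1=\mathsf LY_\alpha\mathsf L^{-1}-Y_\alpha,\qquad X_2=\mathsf L^{-1}Y_{\alpha+\nu}\mathsf L-Y_\alpha.$$
Both $X_1$ and $X_2$ have norm at most $\sqrt2\Lambda+1\le2\Lambda$.

The components of $Y_\alpha1$ lie in the range of $\Pi$, so $X_11=0$.

The components $\omega_{i,e}\,\nu(e-k)$ of $Y_\nu1$ lie in the kernel of $\Pi$. Indeed, the uniform phases make each of them orthogonal to $1$ and to every spanning function with a different index $(i',e')$. It is orthogonal to $\omega_{i,e}\,\alpha(e-k)$ because $k$ is uniform and $\nu\perp\alpha$. Hence $X_21=\Lambda^{-1}Y_\nu1$, which has norm at most $1/\Lambda$.

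By (8), $\hat X_1$ has norm at most $2/\Lambda$ and $\hat X_2^\dagger$ has norm at most $3/\Lambda$ on $\mathcal F_{2t_*-1}$. Put $R=|\bot\rangle-\hat Y_\alpha$. Then $R^\dagger R=2I$, so $I-RR^\dagger$ is unitary. The conjugated block equals
$$(I-RR^\dagger)+\hat X_1R^\dagger+R\hat X_2^\dagger-\hat X_1\hat X_2^\dagger.$$
On $\mathcal F_{2t_*-2}$ its norm is at most $1+5\sqrt2/\Lambda+6/\Lambda^2\le1+8/\Lambda$. This proves (7). ∎

### B.5 Growth of a Hybrid Algorithm

Cut each circuit after every $g_*$ gates. A circuit with $g$ gates has $\lceil g/g_*\rceil-1$ cuts. Let $\sigma$ be the largest total number of cuts in any history, so that $\sigma\le G/g_*$.

**Lemma B.4.** *For every admissible $\mathbf p$,*
$$\mathbb E_W\ln\big(1+Z(\mathbf p,W)\big)\le1+21T/\Lambda+q\sigma.$$

**Proof.** A *segment* $C$ is a sequence of at most $g_*$ gates together with the contents of the QRAM. Summing over its outcomes defines a completely positive map $\mathcal N_{C,W}$. For $\rho\in\{|0\rangle\langle0|,\ I/2^q\}$, let
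$$z_{C,\rho}(W)=\operatorname{tr}\mathcal N_{C,W}(\rho).$$
If $C$ makes no query, then $z_{C,\rho}=1$.

Suppose that $C$ makes $t\ge1$ queries. Since $t\le g_*\le t_*$, the integer $N=\lfloor t_*/t\rfloor$ is at least $t_*/(2t)$. Purify $\rho$ and dilate the instruments to isometries. Then $z_{C,\rho}^N$ is the squared norm of the vector produced by $N$ separate copies of $C$, which make $Nt\le t_*$ queries in total. Lemma B.3 and Markov's inequality give
$$\Pr_W\big[z_{C,\rho}>e^{18t/\Lambda}\big]\le e^{-2Nt/\Lambda}\le e^{-t_*/\Lambda}.$$

By (1) and (2), $K\le\ell g_*$. So the number of pairs $(C,\rho)$ is at most
$$2^{\ell g_*+K+2}\le e^{2\ell g_*}\le e^{t_*/(2\Lambda)}.$$
Call $W$ *good* if $z_{C,\rho}(W)\le e^{18t/\Lambda}$ for every pair, where $t$ is the number of queries in $C$. Since $t_*\ge\Lambda^2/35$, the probability that $W$ is not good is at most $e^{-t_*/(2\Lambda)}\le1/\Lambda$.

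Fix a good $W$. Every positive operator $\rho'$ on $q$ qubits satisfies $\rho'\preceq2^q\operatorname{tr}(\rho')\cdot I/2^q$. Hence
$$\operatorname{tr}\mathcal N_{C,W}(\rho')\le2^qe^{18t/\Lambda}\operatorname{tr}\rho'.$$
The first segment of a circuit starts from $|0\rangle$ and needs no factor $2^q$. So a circuit with $t$ queries and $c$ cuts has total weight at most $e^{18t/\Lambda}2^{qc}$.

Divide the outcome weights of each circuit by this bound. They now sum to at most $1$, whichever circuit the host chooses, so the rescaled weights of all histories also sum to at most $1$. Undoing the rescaling gives $Z\le e^{18T/\Lambda}2^{q\sigma}$.

For any other $W$, (5) gives $Z\le9^T$. Therefore
$$\mathbb E_W\ln(1+Z)\le\ln2+\frac{18T}\Lambda+q\sigma\ln2+\frac{T\ln9}\Lambda\le1+\frac{21T}\Lambda+q\sigma.\qquad∎$$

### B.6 Lower Bounds for Finite-horizon MDPs (Proof of Theorem 4.1)

Combine Lemmas B.2 and B.4, and use $\Lambda\ge21A/\theta^2$. This gives
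$$\frac n8\ \le\ \frac{5\theta^2T}A+q\sigma+2.\tag{9}$$
Since $n\ge SH/9$ and $m\ge H/(4D)$, each hypothesis of the theorem implies $T\le nA/(100\,\theta^2)$ for the corresponding $\theta$. As $n\ge160$, (9) yields $q\sigma\ge n/16$.

In particular $\sigma\ge1$, so some circuit has more than $g_*\ge S/(\ell\Lambda^{10})$ gates. Finally, by (2),
$$Gq\ell\ \ge\ \ell g_*\cdot q\sigma\ \ge\ \frac{S}{150\Lambda^9}\cdot\frac{SH}{144}\ \ge\ \frac{S^2H}{\Lambda^{10}}.\qquad∎$$

### B.7 Lower Bound for Discounted MDPs (Proof of Theorem 4.3)

Use the instances of Section B.1 without the time index. The decisions are now the decision states, so $n=S_0\ge S/3$. Take
$$m=\Big\lfloor\frac\Gamma{4D}\Big\rfloor\ge\frac\Gamma{8D},\qquad p=\frac1{4m},\qquad\theta=\frac{6400\,\epsilon}{\Gamma\sqrt m}.$$
As before, $\theta\le1/10$, $m\theta^2\le1/32$ and $\Lambda\ge21A/\theta^2$. Also $\gamma^{mD}\ge1-mD/\Gamma\ge\frac34$. Only Lemma B.1 needs a new proof.

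Let $U$ be the average of $V^*-\Gamma/2$ over the decision states. Equation (4) becomes
$$Q^*(s,a)-\Gamma/2=\gamma^{d+1}\big(\Gamma\mu_i/2+\gamma|\alpha_i(0)|^2U\big).$$
Playing safe actions and following passwords shows that $U\ge0$. Then $U\le\Gamma\Delta/2+(1-p)U$, so $U\le2m\Delta\Gamma$. A decision with $y_j\ne b_j$ thus has gap at least
$$\gamma^{d+1}\big(\Delta\Gamma/8-2m\theta^2\Delta\Gamma\big)\ge\gamma^{d+1}\Delta\Gamma/16.$$

Start $\pi$ at a uniform decision state. The expected discounted sum of gaps is at most $\epsilon$. During the first $mD$ steps, a decision with $y_j\ne b_j$ contributes at least $\Delta\Gamma/32$ to this sum. Leaving the password in a tree with label $0$ contributes at least $\Gamma/4$. As in Lemma B.1, each of the first $m$ decisions is reached with probability at least $\frac12$, at a uniform state. The fraction of errors is therefore at most $64\epsilon/(m\Delta\Gamma)\le1/50$.

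Lemmas B.2 to B.4 apply unchanged, so (9) holds. The hypothesis on $T$ implies $T\le nA/(100\,\theta^2)$, and hence $q\sigma\ge n/16$. Therefore $Gq\ell\ge\ell g_*n/16\ge S^2/\Lambda^{10}$. ∎
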